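# Limit-cycle-based formation control can drive double-integrator agents to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the limit-cycle-based formation controller of Wang, Xia, Sun, Fan and Xie keeps double-integrator agents at a bounded distance from their target. We use the radial exponent $\sigma=-1$ of their simulations and track angles continuously. For every number of agents $N\ge3$, every rotation rate $\Omega$ and every radial gain $\mu>1/4$, there are spacings and layout gains for which one agent escapes exponentially fast from an open set of initial states. This happens although the desired formation is locally exponentially stable. For $N=3$ it involves neither collisions nor overtaking. The constant $1/4$ is sharp at $\Omega=1/2$: for any formation with $N$ even, some layout gains permit escape if and only if $\mu>1/4$.

## I. Introduction

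Many cooperative tasks require mobile agents to surround a target in a prescribed pattern using only relative measurements. A common design splits the task in two. A *converging part* brings each agent to its orbit, and a *layout part* adjusts the angles between neighbors.

For kinematic agents this approach is well developed. Spacing laws on a circle were studied in [1], and limit-cycle-based laws in the plane were proved to converge in [2], [3]. Wang, Xia, Sun, Fan and Xie [4] carried the design over to double integrators. They classified the equilibria, proved local stability of the converging part, and tested the whole controller by simulation. The journal version [5] analyzes convergence for agents evenly distributed on a circle.

This paper asks a different question: *can the layout part, which pushes only tangentially and is itself a damped spring law, throw an agent to infinity?* For $\sigma=-1$ and continuously tracked angles, we obtain the following answers.

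- If $\mu>1/4$ and $N\ge3$, suitable spacings and layout gains give an open set of escaping solutions, for every $\Omega$ (Theorem 1).
- If $N$ is even, suitable layout gains give an escaping solution for *every* formation, provided that either $\Omega=1/2$ and $\mu>1/4$, or $\mu+\Omega(\Omega-1)$ exceeds an absolute constant (Theorem 2).
- At $\Omega=1/2$ the threshold $1/4$ is exact (Corollary 1).

We know of no earlier unbounded solution for this controller.

The key idea is that a distant agent behaves as an underdamped radial oscillator and narrowly misses the target on each inward swing. Its bearing then jumps by almost $\pi$. The layout part swings it back, and the resulting centrifugal force multiplies its outward speed. A logarithmically divergent integral allows this factor to exceed any loss due to radial damping.

The energy comes from a force with nonzero curl, a class of forces studied in [6]. That high gain can destroy global stability is familiar from the peaking phenomenon [7]. Unlike the failure of rigid formations in [8], the escape here needs no measurement mismatch.

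Section II states the problem, and Section III contains the results and proofs. Section IV gives examples, and Section V lists what remains open.

## II. Problem formulation

Identify the plane with $\mathbb C$, with imaginary unit $\mathrm j$. The agents obey $\ddot p_i=u_i$, $i=1,\dots,N$, and the target is at $p_0(t)$. Write $z_i=p_i-p_0=\rho_ie^{\mathrm j\alpha_i}$. Agent $i$ has ring neighbors $i^-$ and $i^+$. The angular distances are
$$\hat\alpha_i=\alpha_{i+1}-\alpha_i\quad(i<N),\qquad \hat\alpha_N=\alpha_1+2\pi-\alpha_N .$$
Angles are continuous in time. This convention is explicit in [3] and underlies the identity $\sum\hat\alpha_i=2\pi$ used in [4].

A formation $(d,R,\Omega)$ is *admissible* if the radii $R_i$ and spacings $d_i$ are positive and $\sum d_i=2\pi$. The controller of [4] is
$$
\begin{aligned}
u_i&=\big(E_i+\mathrm j(\Omega+f_i)\big)z_i+(\mathrm j-1)\dot z_i+\ddot p_0,\\
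E_i&=-\mu(\rho_i-R_i)\rho_i^{\sigma}-\Omega(\Omega-1),\\
f_i&=\frac{d_{i^-}\mathcal D\hat\alpha_i-d_i\mathcal D\hat\alpha_{i^-}}{d_i+d_{i^-}},\qquad \mathcal D=\lambda_1+\lambda_2\frac{d}{dt}.
\end{aligned}\tag{1}
$$
Here $\mu>0$ is the *radial gain* and $\lambda_1,\lambda_2>0$ are the *layout gains*. **Throughout, $\sigma=-1$.**

Without the layout part $f_i$, the distances $\rho_i$ stay bounded. Indeed, for $y=e^{-\mathrm j\Omega t}z_i$, the energy $|\dot y|^2+\mu(|y|-R_i)^2$ then has derivative $-2|\dot y|^2$.

**Definition 1 (Escape).** A solution is *complete* if it exists, with all $\rho_i>0$, for all $t\ge0$. Agent $i$ *escapes at rate* $\gamma>0$ if the solution is complete and $\rho_i(t)\ge ce^{\gamma t}$ for some $c>0$ and all $t\ge0$.

## III. Main results

### A. Analysis of equilibrium

Put
$$b=2\Omega-1,\qquad x_i=\frac{R_i}{\rho_i},\qquad w_i=\frac{\dot z_i}{z_i}-\mathrm j\Omega,\qquad \theta_i=\alpha_i-\Omega t-\sum_{l<i}d_l .$$
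Then $\hat\alpha_i=d_i+\theta_{i^+}-\theta_i$, and the closed loop is
$$
\begin{aligned}
\dot x_i&=-x_i\operatorname{Re}w_i,\qquad \dot\theta_i=\operatorname{Im}w_i,\\
\dot w_i&=-w_i^2-(1+\mathrm jb)w_i-\mu(1-x_i)+\mathrm jf_i,\\
m_if_i&=\textstyle\sum_l a_{il}\mathcal D(\theta_l-\theta_i),\qquad m_i=\sum_l a_{il}.
\end{aligned}\tag{2}
$$
The symmetric weights $a_{il}$ assign $1/d_i$ to the edge $\{i,i^+\}$. When $N=2$, the two edge weights are added.

We first record two consequences of a standard energy argument.

**Lemma 1.** For any connected undirected graph with positive edge weights, the linearization of (2) at the origin of the variables $(x_i-1,\,w_i,\,\theta_{i+1}-\theta_i)$ is Hurwitz.

*Proof.* Let
$$W=\sum_i m_i\Big(\tfrac12|w_i|^2+\mu(x_i-1-\ln x_i)\Big)+\frac{\lambda_1}2\sum_{i<l}a_{il}(\theta_l-\theta_i)^2 .$$
Differentiation gives
$$\dot W=-\sum_i m_i(1+\operatorname{Re}w_i)|w_i|^2-\lambda_2\sum_{i<l}a_{il}(\dot\theta_l-\dot\theta_i)^2. \tag{3}$$
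The quadratic part of $W$ is positive definite. Along the linearized system its derivative is at most $-\sum m_i|w_i|^2$. If $w\equiv0$, then $x_i=1$ and $f_i=0$, so all $\theta_i$ agree. LaSalle's principle completes the proof. ∎

**Proposition 1.** If $\mu\le\Omega(1-\Omega)$, all $\rho_i$ are bounded along every complete solution.

*Proof.* By (2), $r_i=e^{t/2}\rho_i$ satisfies
$$\ddot r_i=\big((\dot\theta_i+b/2)^2+\Omega(1-\Omega)-\mu\big)r_i+\mu R_ie^{t/2}\ge\mu R_i .$$
Hence eventually $\dot r_i>0$, that is, $\operatorname{Re}w_i>-1/2$, for all $i$. From then on $W$ is nonincreasing by (3), so each $x_i$ stays away from zero. ∎

### B. Analysis of a distant agent

Suppose $\kappa^2=\mu-1/4>0$. Consider an infinitely distant agent ($x_i=0$) whose neighbors have $\theta_l\equiv0$. Set
$$\lambda_1=\delta^{-2},\qquad \lambda_2=\epsilon/\delta,\qquad \tau=t/\delta,\qquad P=v+\mathrm j\omega=\delta(w_i+\tfrac12).$$
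With primes denoting $d/d\tau$, system (2) becomes
$$
\begin{gathered}
\theta'=\omega,\qquad P'=-P^2+F,\\
F=-\delta^2\kappa^2-\mathrm j\delta b(P-\delta/2)-\mathrm j(\theta+\epsilon\omega).
\end{gathered}\tag{4}
$$
In real form,
$$
\begin{aligned}
v'&=\omega^2+\delta b\omega-v^2-\delta^2\kappa^2,\\
\omega'&=-(2v+\epsilon)\omega-\theta-\delta b(v-\delta/2).
\end{aligned}\tag{5}
$$
Define $r>0$, up to a constant factor, by $r'/r=v$. It is proportional to $e^{t/2}\rho_i$. The system is invariant under $(\theta,\omega,b)\mapsto(-\theta,-\omega,-b)$, so in Lemmas 2–4 we fix $\kappa>0$ and $b\ge0$.

We start with the motion just after a near miss.

**Lemma 2 (Outgoing solution).** Let $\delta=0$ and $0\le\epsilon\le1/4$. There is a unique solution on $(0,\infty)$ with
$$(r,\ r',\ \theta,\ r^2\omega)\to(0,1,\pi,0)\quad\text{as }\tau\downarrow0. \tag{6}$$
It satisfies $|\theta|<\pi$, $(\theta,\omega)\ne0$ and $v\ge1/\tau$. If $\epsilon>0$, then $v\to0$ and $(\theta,\omega)$ decays exponentially. For every $G>0$ there is $\epsilon>0$ such that $r'>G$ for all large $\tau$.

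*Proof.* The equations are $r''=\omega^2r$ and $(e^{\epsilon\tau}r^2\omega)'=-e^{\epsilon\tau}r^2\theta$. With (6) they become
$$r'=1+\int_0^\tau\omega^2r,\qquad \theta=\pi+\int_0^\tau\omega,$$
where
$$r=\int_0^\tau r',\qquad \omega(\tau)=-\int_0^\tau e^{-\epsilon(\tau-s)}\frac{r(s)^2}{r(\tau)^2}\theta(s)\,ds .$$
For $s\le\tau$, the ratio $r(s)/r(\tau)$ is uniformly Lipschitz in $r'$ near $r'=1$, in the supremum norm. On a short interval these equations therefore define a contraction for $(r',\theta)$ near $(1,\pi)$, uniformly in $\epsilon$. This gives local existence, uniqueness and continuity in $\epsilon$.

Since $r$ is convex, $r'\ge1$ and $v\ge1/\tau$. Moreover,
$$(\theta^2+\omega^2)'=-2(2v+\epsilon)\omega^2, \tag{7}$$
and $\omega<0$ initially. Thus $\theta^2+\omega^2<\pi^2$ and the solution is global. The pair $(\theta,\omega)$ never vanishes because it solves a homogeneous linear system.

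If $\epsilon>0$, then (7) gives $\int\omega^2<\infty$. From $v'=\omega^2-v^2$ and $v>0$ we get $\int_1^\infty v^2<\infty$, and then $v\to0$. The matrix of the linear system for $(\theta,\omega)$ thus tends to a Hurwitz matrix, which gives exponential decay.

Now let $\epsilon=0$ and suppose that $r'$ is bounded. Then $r$ is comparable to $\tau$, $v\to0$, and $\int\omega^2<\infty$. The nonzero function $y=r\theta$ satisfies $y''+y=\omega^2y$. Variation of constants shows that $y$ is bounded and $y'=c\cos(\tau+\varphi)+o(1)$ with $c\ne0$. Hence
$$r''=(y'-vy)^2/r$$
is not integrable, a contradiction. So $r'\to\infty$ when $\epsilon=0$. The last claim follows from continuity in $\epsilon$ at a fixed time and monotonicity of $r'$. ∎

Next we show that near misses on one side of the target follow this solution.

**Lemma 3 (Near miss).** Fix $0<\epsilon\le1/4$ and $V\ge2$. Consider a sequence of solutions of (4), with $\delta\to0$, whose data at $\tau=-1/V$ satisfy
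$$r=1/V,\qquad v=-V,\qquad 0<\theta<\omega,\qquad \omega\to0 .$$
For each $L>0$, they eventually exist on $[-1/V,L]$ and satisfy $|\theta|<\pi$ there. They converge to the outgoing solution locally uniformly on $(0,\infty)$.

*Proof.* Fix a small $s>0$. All estimates concern sufficiently late members of the sequence. On $[-1/V,-s]$ the solutions converge to $r=-\tau$, $\theta=\omega=0$.

Put $Z=re^{\mathrm j\theta}$, $q=1/P=Z/Z'$ and $h=r^2\omega$. Let $\chi=\theta-\arg q$ be the continuous argument of $Z'$ with $\chi(-s)\to\pi$. Then
$$q'=1-q^2F,\qquad \frac{Z''}{Z'}=qF,\qquad h'=-r^2\big(\theta+\epsilon\omega+\delta b(v-\delta/2)\big). \tag{8}$$

*Step 1: the target is missed.* Let $I\subset[-s,s]$ be the largest interval starting at $-s$ on which the solution exists with $|q|<2s$ and $|\theta|<4$. On $I$ we have $|qF|\le1$. Hence, with absolute constants,
$$q'=1+O(s),\quad q=\tau+O(s^2),\quad |Z'|=1+O(s),\quad \chi=\pi+O(s). \tag{9}$$

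The inequalities $0<\theta<\omega$ persist on $[-1/V,-s]\cup I$ as long as $v\le0$. A first failure would have $\theta=\omega>0$. If $v\le-3/2$, this is impossible because
$$(\omega-\theta)'=-(2v+\epsilon+2)\omega-\delta b(v-\delta/2)>0 .$$
If $-3/2<v\le0$, we are in $I$ and $\omega>1/(2s)-3/2>4>\theta$.

Consequently $h'\ge-2h$ while $v\le0$, and $r\ge h/|Z'|$ cannot tend to zero.

The sign of $v$ is that of the increasing function $\operatorname{Re}q$. After the time $\tau_*=O(s^2)$ at which it vanishes, $r$ increases and
$$q(\tau)=-\mathrm j|q(\tau_*)|+(\tau-\tau_*)(1+O(s)). \tag{10}$$
Thus $0<\theta\le\pi/2+O(s)$ before $\tau_*$, and $\pi/2-O(s)\le\theta\le\pi+O(s)$ afterwards. None of the conditions defining $I$ can fail, so $I=[-s,s]$.

*Step 2: convergence.* At $\tau=s$, (9) gives
$$r=s+O(s^2),\quad r'=1+O(s),\quad \theta=\pi+O(s),\quad h=O(s^2).$$
For $\delta=0$, solutions with $v>0$ are global in forward time by (7). Taking $s\downarrow0$ and diagonalizing, every subsequence has a further subsequence that converges on $(0,\infty)$ to a solution satisfying (6). By Lemma 2, this limit is the outgoing solution. In particular $|\theta|<\pi$ on $[s,L]$.

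*Step 3: $\theta<\pi$ on $I$.* Here the positive constants $c,C$ may depend on $s$. Let $h_*=h(\tau_*)$. Before $\tau_*$ we have $-2h\le h'\le C\delta$. Therefore $h\le2h_*$ on $[-s,\tau_*]$, and $h_*\to0$. Also $r(\tau_*)=h_*/|Z'(\tau_*)|$.

Whenever $h\ge0$, we have $\operatorname{Re}F=\delta b\omega-\delta^2\kappa^2\ge-1$, so (8) gives
$$|Z'|^2\chi'=vh'-h\operatorname{Re}F\le vh'+h. \tag{11}$$
Initially $\chi(-s)<\pi+\omega(-s)\le\pi+Ch_*$. Since $\int_{-s}^{\tau_*}|v|=\ln\big(r(-s)/r(\tau_*)\big)$, we obtain
$$\chi(\tau_*)\le\pi+Ch_*\ln(1/h_*).$$

After $\tau_*$, (10) shows that $r$ and $|q|$ are comparable to $h_*+\tau-\tau_*$. By (8), $h'\le-r^2$ whenever $h\ge0$. So $h$ has exactly one zero $\tau_1$ in $I$, and $\tau_1\le\tau_*+Ch_*^{1/3}$. At $\tau_1$ the angle $\theta$ attains its maximum on $I$ and equals $\chi$.

On $[\tau_*,\tau_*+h_*]$ we have $|h'|\le Ch_*$, so $h(\tau_*+h_*)\ge h_*/2$. On $[\tau_*+h_*,\tau_1]$ we have $v=\operatorname{Re}q/|q|^2\ge ch_*^{-1/3}$. Integrating (11) yields
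$$\theta(\tau_1)\le\pi+Ch_*\ln(1/h_*)-ch_*^{2/3}<\pi. \qquad ∎$$

It remains to describe the long excursion between two near misses. For $|v|\le1/4$, let $\ell(v)$ be the root of $\ell^2+(2v+\epsilon)\ell+1=0$ with positive imaginary part. Define
$$\zeta=\omega-\bar\ell(v)\theta,\qquad A=\sqrt{v^2+\delta^2\kappa^2},\qquad n=|\zeta|/A .$$
Note that $|\zeta|$ is comparable to $|\theta|+|\omega|$. For $\tau<0$, let
$$\vartheta(\tau)=\int_0^\infty e^{s\tau}\phi(s)\,ds,\qquad \phi(s)=\exp\Big(-\epsilon\int_0^s\frac{dy}{y^2+\epsilon y+1}\Big). \tag{12}$$

**Lemma 4 (Excursion).** Fix $0<\epsilon\le1/4$. Let $\eta>0$ be sufficiently small, and then let $\delta>0$ be sufficiently small. A solution starting with $0\le v\le\eta$ and $n\le\eta$ reaches $v=-\eta$ within time $2\pi/(\kappa\delta)$, with $v'<0$ and $|\theta|<1$ on the way. At this exit, $\zeta\to0$ as $\delta\to0$. Moreover:

i) If it starts at $v=\eta$, then $r$ is multiplied by at least $1/2$.

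ii) If $b=0$ and it starts at $v=\eta$ with $\zeta\ne0$, then the increase of $\arg\zeta$ is within $\pi/6$ of
$$\Psi(\delta)=\int_{-\eta}^{\eta}\frac{\operatorname{Im}\ell(v)}{v^2+\delta^2\kappa^2}\,dv .$$

iii) If $b>0$, then at the exit $(\theta,\omega)/(\delta b)\to(\vartheta,\vartheta')(-1/\eta)$.

The limits are uniform in the starting state.

*Proof.* Constants depend only on $\epsilon,\kappa,b$. By (5),
$$v'=-A^2(1+g),\qquad g=-(\omega^2+\delta b\omega)/A^2,$$
$$\zeta'=\ell\zeta-\frac{d\bar\ell}{dv}\,v'\theta-\delta b(v-\delta/2).$$
While $|v|\le\eta$ and $n\le2\eta$, we have $|g|\le Cn\le1/2$ and $A'/A=-v(1+g)$. Since $\operatorname{Re}\ell=-\epsilon/2-v$, it follows that $n'\le-\epsilon n/4+C\delta b$ almost everywhere. Thus
$$n\le\eta e^{-\epsilon\tau/4}+C\delta b. \tag{13}$$
So $n<2\eta$ until the exit, whose time lies between $c/\delta$ and $2\pi/(\kappa\delta)$. This proves the opening claims.

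For i), note that $(\ln rA)'=-vg$, whose integral is $O(\eta)$ by (13). The value of $A$ is the same at both ends.

For ii), we have $(\arg\zeta)'=\operatorname{Im}\ell+O(|v'|)$ and $\int(1+g)\operatorname{Im}\ell\,d\tau=\Psi(\delta)$. Both $\int|v'|$ and $\int|g|$ are $O(\eta)$, because $b=0$ in (13).

For iii), shift time so that the exit is at $-1/\eta$. On each bounded interval to its left, (13) eventually gives $n\le C\delta$, with $C$ independent of the interval. Hence $v\to1/\tau$. Every subsequential limit $y$ of $\theta/(\delta b)$ is bounded, together with its derivative, on $(-\infty,-1/\eta]$, and solves
$$y''+(\epsilon+2/\tau)y'+y=-1/\tau. \tag{14}$$
There is only one such solution. Indeed, the coefficient matrix tends to a Hurwitz matrix as $\tau\to-\infty$, so nonzero homogeneous solutions are unbounded there. Since $((s^2+\epsilon s+1)\phi)'=2s\phi$, integration by parts shows that this solution is $\vartheta$. ∎

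We now join the three pieces into a cycle that survives small disturbances.

**Proposition 2.** Let $\kappa,K>0$ and $b\in\mathbb R$. There exist $\epsilon,\delta,\beta,M>0$, $\theta_0<\pi$ and an open set $\mathcal U$ of states $(\theta,P)$ with the following property. Add continuous disturbances of modulus at most $\beta$ to the two differential equations in (4), on an interval $[0,T)$ with $T\le\infty$. Then every solution starting in $\mathcal U$ exists on $[0,T)$ and satisfies
$$|\theta|\le\theta_0,\qquad |P|\le M,\qquad \int_{\tau_1}^{\tau_2}v\,d\tau\ge K\delta(\tau_2-\tau_1)-M \tag{15}$$
for $0\le\tau_1\le\tau_2<T$. The set $\mathcal U$ contains a state with $\theta=0$. If $b\ne0$, it contains $(0,\delta/2)$.

*Proof.* By symmetry assume $b\ge0$. Let $G=e^{3\pi K/\kappa}$, and choose $\epsilon$ so that the outgoing solution eventually has $r'>4G$. That solution first reaches $v=\eta$ at a time at least $1/\eta$. For small $\eta$, Lemma 2 shows that at this point
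$$r>4G/\eta,\qquad v'<0,\qquad \zeta=\zeta_*\ \text{ with }\ 0<|\zeta_*|<\eta^2/2 .$$
Fix such an $\eta$, small enough for Lemma 4, and consider the closed disc
$$\mathcal B=\{v=\eta,\ |\zeta-\zeta_*|\le|\zeta_*|/2\}.$$
Lemma 4 applies to all starting points in $\mathcal B$. Place the exit at $\tau=-1/\eta$ and normalize $r=1/\eta$ there. As $\delta\to0$, the solutions converge to $r=-\tau$, $\theta=\omega=0$ locally uniformly on $[-1/\eta,0)$. To apply Lemma 3, we need $0<\theta<\omega$ at some level $v=-V$.

*Case I: $b>0$.* By Lemma 4 iii) and continuous dependence, $(\theta,\omega)/(\delta b)\to(\vartheta,\vartheta')$ on $[-1/\eta,0)$. In (12) we have $e^{-\pi/8}\le\phi\le1$. Hence at $\tau=-1/2$,
$$0<\vartheta\le2<4e^{-\pi/8}\le\vartheta' .$$
So $V=2$ works.

*Case II: $b=0$.* The homogeneous version of (14) has a regular singular point at $0$, with exponents $0$ and $-1$. By the Frobenius expansion its solutions satisfy
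$$y=H/|\tau|+O\big(\big|\ln|\tau|\big|\big),\qquad y'=H/\tau^2+O(1/|\tau|).$$
Here $H$ is a nonzero real linear functional of $\zeta=y'-\bar\ell(-\eta)y$, evaluated at $\tau=-1/\eta$. Write the half-plane $H>0$ as $|\arg\zeta-\psi|<\pi/2$. By compactness, there is $V\ge2$ such that $0<y<y'$ at $\tau=-1/V$ whenever $|\arg\zeta-\psi|\le\pi/3$.

The function $\Psi$ is continuous and tends to infinity as $\delta\to0$. We may therefore restrict to a sequence $\delta\to0$ with $\arg\zeta_*+\Psi(\delta)\equiv\psi\pmod{2\pi}$. On $\mathcal B$, $\arg\zeta$ is within $\pi/6$ of $\arg\zeta_*$. By Lemma 4 ii), it is within $\pi/3$ of $\psi$ at the exit. The equation for $(\theta,\omega)$ is linear and homogeneous, and $v\to1/\tau$. Hence $0<\theta<\omega$ at $v=-V$ for small $\delta$ in this sequence.

In both cases Lemma 3 applies along any sequence of starting points in $\mathcal B$, after a time shift $o(1)$ and a rescaling of $r$ by $1+o(1)$. Thus we can fix one small $\delta$ for which every orbit from $\mathcal B$ returns transversally to the interior of $\mathcal B$. The return takes less than $3\pi/(\kappa\delta)$ and has $|\theta|<\pi$ throughout. By Lemma 4 i) and the choice of $\eta$, it multiplies $r$ by more than $G$.

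These conditions are strict and $\mathcal B$ is compact. By Gronwall's inequality they persist under sufficiently small disturbances, with uniform bounds $|P|\le M$ and $|\theta|\le\theta_0<\pi$. The returns can then be iterated. Over each one, $\int v>\ln G$, which exceeds $K\delta$ times its duration. Enlarging $M$ to cover incomplete cycles gives (15).

Finally, if $b>0$, the same argument takes $(0,\delta/2)$ to the interior of $\mathcal B$. If $b=0$, every excursion from $\mathcal B$ contains a state with $\zeta$ real, that is, with $\theta=0$, since we may assume $\Psi(\delta)>2\pi$. Let $\mathcal U$ be a small neighborhood of the respective state, and adjust $\beta,M,\theta_0$ to cover its passage to $\mathcal B$. ∎

### C. Analysis of escape

Agents with small mutual spacings give little weight to a widely spaced neighbor. A tight group can therefore play the role of the fixed neighbors in (4).

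**Theorem 1.** Let $N\ge3$, $\Omega\in\mathbb R$, $\mu>1/4$, $\gamma>0$ and radii $R_i>0$ be given. There exist admissible spacings $d$, layout gains $\lambda_1,\lambda_2>0$ and an open set $\mathcal O$ of initial states with the following properties.

i) From every state in $\mathcal O$, agent 1 escapes at rate $\gamma$, while $R_i/2\le\rho_i\le2R_i$ for all $i\ge2$.

ii) $\mathcal O$ contains states with $\hat\alpha=d$. If $\Omega\ne1/2$, it contains all states with $\hat\alpha=d$, with $\dot\alpha_i=\Omega$ and $\dot\rho_i=0$ for all $i$, with $\rho_i=R_i$ for $i\ge2$, and with $\rho_1$ sufficiently large.

iii) If $N=3$, these solutions satisfy $0<\hat\alpha_i(t)<2\pi$ for all $i$ and all $t\ge0$.

By iii), the three-agent example remains valid if angular distances are measured modulo $2\pi$.

*Proof.* Apply Proposition 2 with $\kappa^2=\mu-1/4$ and $K=\gamma+1/2$. Set $\lambda_1=\delta^{-2}$ and $\lambda_2=\epsilon/\delta$. For a small $\varsigma>0$, choose
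$$d_2=\dots=d_{N-1}=\varsigma,\qquad d_1=d_N=\pi-(N-2)\varsigma/2 .$$
Let $X$ collect the variables $x_i-1$ and $w_i$ for $i\ge2$, and $\theta_{i+1}-\theta_i$ for $2\le i<N$. Put
$$\theta=\theta_1-\tfrac12(\theta_2+\theta_N),\qquad P=\delta(w_1+\tfrac12).$$
Since $f_1=-\mathcal D\theta$, the pair $(\theta,P)$ solves (4) with disturbances $O(|X|+x_1)$, uniformly in $\varsigma$.

Start with $(\theta,P)\in\mathcal U$ and fix a small $\beta_1>0$. As long as $|X|+x_1\le\beta_1$, the bounds (15) hold. In particular,
$$x_1(t)\le e^Mx_1(0)e^{-\gamma t}. \tag{16}$$
Agents $2$ and $N$ give agent 1 the weight $\varsigma/(d_1+\varsigma)$. By (15), therefore,
$$\dot X=\mathcal F(X)+O(\varsigma),$$
where $\mathcal F$ is system (2) on the path $2,\dots,N$ with unit weights. By Lemma 1, $\mathcal F$ has a strict quadratic Lyapunov function near zero. For small $\beta_1$ this gives
$$|X(t)|\le C\big(|X(0)|+\varsigma\big), \tag{17}$$
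with $C$ independent of $\varsigma$.

If $\varsigma$, $|X(0)|$ and $x_1(0)$ are small enough, (16) and (17) keep $|X|+x_1$ below $\beta_1/2$. The estimates then hold for as long as the solution exists. All $w_i$ and all angle differences are bounded, so the solution is complete. This proves i). Part ii) follows by taking $X(0)=0$ and using the last two sentences of Proposition 2.

For iii), (15) and (17) show that $\hat\alpha_1$ and $\hat\alpha_3$ differ from $\pi$ by at most $\theta_0+O(\beta_1+\varsigma)$, which we may assume is less than $\pi$. For the remaining gap, let
$$\Delta=(x_3-x_2,\ w_3-w_2,\ \theta_3-\theta_2).$$
Because $d_1=d_3$, agent 1 drops out of the difference
$$f_3-f_2=-\Big(2-\frac{\varsigma}{d_1+\varsigma}\Big)\mathcal D(\theta_3-\theta_2).$$
Hence $\dot\Delta=\big(J+O(|X|+\varsigma)\big)\Delta$. The matrix $J$ is a quotient of the linearization of $\mathcal F$, so it is Hurwitz. For small $\beta_1$ and $\varsigma$ we obtain $|\Delta(t)|\le C|\Delta(0)|$. Adding the open condition $|\Delta(0)|<\varsigma/(2C)$ ensures that $|\hat\alpha_2-\varsigma|<\varsigma/2$ at all times. ∎

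For even $N$, escape can also occur without any choice of spacings.

**Theorem 2.** There is an absolute constant $k_0$ with the following property. Suppose that either

- $\Omega=1/2$ and $\mu>1/4$, or
- $\mu>0$ and $\mu+\Omega(\Omega-1)\ge k_0$.

Then there are layout gains, depending only on $\Omega$ and $\mu$, such that every admissible formation with this $\Omega$ and with $N$ even has a solution with $\hat\alpha(0)=d$ along which all agents escape at rate $1$. For $N=2$, escape occurs on an open set of initial states.

*Proof.* The two neighbor weights in each $f_i$ sum to one. Hence the set on which $(x_i,w_i,\theta_i)$ depends only on the parity of $i$ is invariant, for any $d$ and $R$. On this set $f_1=-f_2=\mathcal D(\theta_2-\theta_1)$. For $N=2$ it is the whole state space.

Let $k=\mu+\Omega(\Omega-1)>0$ and $S_i=w_i+(1+\mathrm jb)/2$. By (2),
$$\dot S_i=-S_i^2-k+\mathrm jb/2+\mu x_i+\mathrm jf_i .$$
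Apply Proposition 2 with the parameters $(\kappa,b)$ there equal to $(1,0)$. Take $K=2/\sqrt k$ in the first case of the theorem. In the second, take $K=2$ and require $k_0\ge1$. Set
$$\delta_1=\delta/\sqrt k,\qquad \lambda_1=\frac1{2\delta_1^2},\qquad \lambda_2=\frac{\epsilon}{2\delta_1},\qquad \tau=t/\delta_1,$$
$$\theta=\frac{\theta_1-\theta_2}2,\qquad P=\delta_1\frac{S_1+\bar S_2}2,\qquad Q=\delta_1\frac{S_1-\bar S_2}2 .$$
Write $P=v+\mathrm j\omega$ and $\xi_\pm=\delta_1^2\mu(x_1\pm x_2)/2$. Then $\theta'=\omega$ and
$$
\begin{aligned}
P'&=-P^2-\delta^2-\mathrm j(\theta+\epsilon\omega)+(\xi_+-Q^2),\\
Q'&=-2PQ+\mathrm j\delta^2b/(2k)+\xi_- .
\end{aligned}
$$

Start with $(\theta,P)\in\mathcal U$, and let $q_0=\min\{\sqrt{\beta/2},\,K\delta/4\}$. While $|Q|\le q_0$ and $\xi_+\le\beta/2$, the bounds (15) hold. Since $(\ln\rho_{1,2})'=v\pm\operatorname{Re}Q-\delta_1/2$ and $\delta_1\le K\delta/2$,
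$$\rho_i\ge e^{-M}\rho_i(0)e^{K\delta\tau/2}\ge e^{-M}\rho_i(0)e^{t}.$$
In particular $|\xi_-|\le\xi_+\le e^M\xi_+(0)$. Variation of constants and (15) also give
$$|Q|\le e^{2M}|Q(0)|+\frac{e^{2M}}{2K\delta}\Big(\frac{\delta^2|b|}{2k}+e^M\xi_+(0)\Big).$$

In the first case $b=0$. In the second, $K,\delta,M,q_0$ are absolute constants and $|b|/k\le\sqrt{4k+1}/k$. So for a large absolute $k_0$, the term containing $b$ is below $q_0/2$.

Taking $|Q(0)|$ and $\xi_+(0)$ small now keeps both assumed bounds strict. They therefore hold forever, and the solution is complete. Choosing $\theta(0)=0$ gives $\hat\alpha(0)=d$. ∎

Theorem 2 and Proposition 1 together give an exact threshold.

**Corollary 1.** Fix any admissible formation with $N$ even and $\Omega=1/2$. The distances $\rho_i$ are bounded along every complete solution, for all layout gains, if and only if $\mu\le1/4$.

Proposition 1 at $\Omega=1/2$ also shows that the constant $1/4$ in Theorem 1 cannot be replaced by a smaller constant, for any $N$.

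## IV. Examples

The following examples are consequences of the theorems. No numerical simulation is used.

**Example 1 (Escape from rest).** Take $N=3$, $\Omega=0$, $\mu=1$ and a static target, with the spacings and layout gains of Theorem 1. Place all agents at rest on their correct bearings. Put two at their correct distances and the third sufficiently far away. That agent escapes, and no two agents ever lie on the same ray from the target.

**Example 2 (Regular polygon).** Take six agents evenly spaced on the unit circle, with $\Omega=1/2$ and $\mu=1$. For the gains of Theorem 2, the formation is locally exponentially stable and has a solution along which all six agents escape. So even for the evenly distributed formations considered in [5], convergence under (1) can fail along complete solutions.

The simulations in [4] use $\sigma=-1$ and $\mu=1$, so Theorem 1 applies to their converging part. It requires other spacings and large layout gains, and it makes no claim about their choice $\lambda_1=\lambda_2=1$.

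## V. Conclusions

For $\sigma=-1$, the converging part of controller (1) confines every agent on its own, and adding the layout part can destroy this confinement. For suitable spacings and layout gains, escape occurs on an open set whenever $N\ge3$ and $\mu>1/4$. At $\Omega=1/2$ this threshold is exact.

The gains and the constant $k_0$ come from limiting arguments and are not explicit. Whether escape is possible remains undecided in the bounded parameter region
$$\max\{0,\Omega(1-\Omega)\}<\mu\le\tfrac14,\qquad \mu+\Omega(\Omega-1)<k_0 .$$
Exponents $\sigma\ne-1$ also remain open.
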